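# COUNTING THE SPURIOUS LOCAL MINIMA OF THE ℓ1 CRITERION FOR LEARNING A BASIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We count the local minima of $\|Y^Tw\|_1$ on the unit sphere. The $N$ training vectors are generated from a basis of $\mathbb R^d$ by Bernoulli–Gaussian coefficients with fixed parameter $p$, and $d$ and $N/d$ tend to infinity. For every basis, after whitening, the number of local minima is with high probability $\min(N/d,d^2)^{(d-1)/2}$, up to a factor exponential in $d$. The upper bound holds for all such $N$. The lower bound holds for $N\le d^{3-\delta}$, and for $N\ge d^{3+\delta}$ if $p\ge1/10$. Only $2d$ of these minima can identify the dictionary. For an orthonormal basis without whitening, the same count holds with probability at least $0.59$ if $N\le d^{3-\delta}$, and with high probability if $N\ge d^{5+\delta}$ and $p\ge1/10$.

***Index Terms*—** Dictionary learning, nonsmooth optimization, spurious local minima, second moment method

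## 1. INTRODUCTION

Jaillet, Gribonval, Plumbley and Zayyani [1] proposed to find the hyperplanes that contain sparse data by minimizing

$$\mathcal C(w)=\|Y^Tw\|_1,\qquad \|w\|_2=1.$$

They asked whether $\mathcal C$ has local minima other than the ideal normal vectors, and how its properties depend on the number $N$ of training vectors. In their planar, overcomplete experiment, spurious minima were present for $N=1000$ and absent for $N=10000$.

Later results also suggest that data remove spurious minima. For an orthonormal basis, the mean of $\mathcal C$ has none, and subgradient descent recovers the basis when $N\gtrsim d^4\log^3d$ [2]. A smoothed criterion has none for polynomially large $N$ [3], in line with the general theory for smooth losses [4].

We show that in high dimension $\mathcal C$ itself behaves in the opposite way. In the ranges of Theorem 1, the number of spurious minima grows like $(N/d)^{d/2}$ below $N=d^3$. Above $d^3$ it stays near $d^d$, however large $N$ is.

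The closest earlier result is due to Wang, Díaz and Jiang [5]. For robust phase retrieval in fixed dimension $d\ge4$, they bound the mean number of spurious minima from below and show that one exists with probability at least $0.136$ as $N\to\infty$. They leave growing dimension and non-Gaussian data open. The splitting of an equilibrium of a smooth convex body under polyhedral approximation was studied in [6]. For smooth empirical risks in high dimension, Kac–Rice formulas control the mean number of critical points [7, 8], and the typical number is predicted in [7] by the replica method. We use a second moment, as Subag did for spin glasses [9].

Sections 1.1 and 1.2 give the model and the result. Section 2 proves the upper bound and reduces the lower bounds to correlations between two points. These are estimated in Section 3 and integrated in Section 4.

### 1.1. Problem setting

Let $Y=\Phi_0X$ with $\Phi_0$ invertible. The columns $x_n$ of $X$ are independent copies of $x=p^{-1/2}Dg$. Here $g$ is standard Gaussian and $D=\operatorname{diag}(\xi_i)$ has independent Bernoulli($p$) entries. We consider two settings.

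- **Raw:** $\Phi_0$ is orthogonal.
- **Whitened:** $\Phi_0$ is arbitrary and $Y$ is replaced by $(YY^T)^{-1/2}Y$.

A linear change of variable identifies the local minima of $\mathcal C$ with those of

$$J(w)=\|X^Tw\|_1/(w^TSw)^{1/2}$$

on the sphere, where $S=I$ (raw) or $S=XX^T/N$ (whitened). Let $M$ be their number. The ideal normal vectors become the $2d$ signed coordinate vectors.

All limits are taken as $d\to\infty$ with $N/d\to\infty$. We write $|\cdot|$ for the Euclidean norm, $\Pi_w$ for the projector onto $w^\perp$, and

$$t=\langle x,w\rangle,\quad m=d-1,\quad \varepsilon=d/N,\quad r=\sqrt{d^3/N},\quad L=\lceil\log d\rceil .$$

Primes refer to a second point $w'$. The positive constants $c,C$ depend only on fixed parameters.

Besides standard concentration inequalities [10], we use two facts.

- **Bernstein's inequality in Hilbert space** [11]. If independent centered vectors $Z_n$ have subexponential norms of scale $a$, then $\mathbb P(|\sum_{n\le N} Z_n|\ge Nay)\le2e^{-cN\min(y,y^2)}$.
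- **The VC inequality** [10, 12]. Consider sets defined by boundedly many polynomial inequalities of bounded degree in $O(d)$ parameters. With $n\ge C_\eta d$ samples, all their frequencies are within $\eta$ of their probabilities, except with probability $e^{-c_\eta n}$.

### 1.2. Main result

**Theorem 1.** *Fix $p,\delta\in(0,1)$ and put $Q=\min(N/d,d^2)^{(d-1)/2}$.*

*(a) In both settings, $\mathbb P(M\le C^dQ)\to1$.*

*(b) Let $N\le d^{3-\delta}$. Then $\mathbb P(M\ge c^dQ)$ tends to $1$ in the whitened setting, and is at least $1-4/\pi^2-o(1)$ in the raw setting.*

*(c) Let $p\ge1/10$. If $N\ge d^{3+\delta}$ (whitened) or $N\ge d^{5+\delta}$ (raw), then $\mathbb P(M\ge c^dQ)\to1$.*

*(d) Let $p\ge1/10$ and $N\ge d^2$. In both settings, $\mathbb P(M\ge(cd)^k)\to1$, where $k=\min(d,\lfloor c\log N\rfloor)$.*

There is no upper limit on $N$ in (a), (c) or (d). Part (d) gives a superpolynomial bound in the gaps between (b) and (c).

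## 2. ANALYSIS OF LOCAL MINIMA

### 2.1. The mean criterion

Put $f(w)=\mathbb E|t|=c_p\mathbb E|Dw|$, with $c_p=\sqrt{2/(\pi p)}$, and $\mu(w)=\mathbb E[\operatorname{sign}(t)\Pi_wx]$. Expectations of negative powers of $|Dw|$ are always restricted to $Dw\ne0$. On the support of $w$,

$$\mu_i=c_pw_i(a_i-\bar a),\qquad a_i=\mathbb E[\xi_i/|Dw|],\qquad \bar a=\sum_i w_i^2a_i\le1,$$

and $\mu_i=0$ elsewhere. With $\varrho=\sum_{l\ne i,j}\xi_lw_l^2$,

$$a_i-a_j=p(1-p)\,\mathbb E\big[(w_i^2+\varrho)^{-1/2}-(w_j^2+\varrho)^{-1/2}\big].\tag{1}$$

The critical set $\mathcal S$ of $f$ consists of the normalized nonzero vectors of $\{0,\pm1\}^d$ [2]. We need a quantitative form of this fact.

**Lemma 1.** *For every unit $w$ there is $u\in\mathcal S$, supported within the support of $w$, such that $|w-u|+\alpha\le Cd|\mu(w)|$. Here $\alpha=0$ if the supports are equal, and $\alpha=(1-p)^{\|u\|_0}$ otherwise.*

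*Proof.* By (1), $|a_i-a_j|\ge c|w_i^2-w_j^2|$. With $b=\|w\|_4^4\ge1/d$,

$$|\mu|^2=\frac{c_p^2}{2}\sum_{i,j}w_i^2w_j^2(a_i-a_j)^2\ge c\sum_iw_i^2(w_i^2-b)^2\ge cb^2\operatorname{dist}\big(w,\{0,\pm\sqrt b\}^d\big)^2.$$

Normalize a nearest point to obtain $u$. If that point is zero, then $d|\mu|\ge c$ and any $u$ will do. Suppose that the part $w^\circ$ of $w$ outside the support of $u$ is nonzero. Restricting to $Du=0$ gives $\langle\mu,w^\circ\rangle\ge c_p(\alpha p|w^\circ|-|w^\circ|^2)$. Hence $\alpha\le C(|\mu|+|w-u|)$. ∎

### 2.2. Upper bound

For orthonormal $w,v$, the Gram determinant

$$|Dw\wedge Dv|^2=\sum_{i<j}\xi_i\xi_j(w_iv_j-w_jv_i)^2$$

increases with $D$, is at most $1$, and has mean $p^2$. So the event

$$|Dw\wedge Dv|^2\ge p^2/2\tag{2}$$

has probability at least $p^2/2$. On it, $\langle x,v\rangle$ has variance at least $p/2$ given $D$ and $t$.

Let $\mathcal E$ be the event on which the following hold.

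- (E1) $\|XX^T/N-I\|$ and $\sup_w|\|X^Tw\|_1/N-f(w)|$ are at most $C\sqrt\varepsilon$.
- (E2) For all orthonormal $w,v$, at least $cN$ samples satisfy (2) and $0<|t_n|\le1/4$.
- (E3) $\max_n|x_n|^2\le C(d+\log N)$.

Covariance concentration, Dudley's inequality, the VC inequality and a union bound give $\mathbb P(\mathcal E)\to1$.

*Proof of Theorem 1(a).* On $\mathcal E$, let $w$ be a local minimum with support $T$ of size $k\ge2$. Restrict all vectors to $\mathbb R^T$, and let $I$ index the nonzero samples orthogonal to $w$.

These samples span $w^\perp$. Otherwise the numerator of $J$ is locally affine along some tangent line, while its denominator is strictly convex, which excludes a minimum. Since $w$ has full support in $T$, almost surely $|I|=k-1$. The first-order condition gives

$$|\hat V|\le\sqrt k\,\|X_I\|,\qquad \hat V=\sum_{n\notin I}(\operatorname{sign}t_n-\hat\lambda t_n)\Pi_wx_n,\tag{3}$$

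where $\hat\lambda=0$ (raw) or $\hat\lambda=\sum|t_n|/\sum t_n^2\le2$ (whitened).

Now fix $T$ and $I$. The matrix $X_I$ determines $\pm w$. Given $X_I$ and all $D_n,t_n$, the vector $\hat V$ is Gaussian. If (E2) holds at $w$ and $\hat\lambda\le2$, its covariance lies between $cN$ and $CN$ on $w^\perp$. So, given $X_I$, the probability of $\mathcal E$ and (3) is at most

$$(C\|X_I\|/\sqrt N)^{k-1}.\tag{4}$$

We have $\mathbb E\|X_I\|^{k-1}\le(C\sqrt k)^{k-1}$. Summing over $I$ and $T$ gives $\mathbb E[M;\mathcal E]\le C^d(N/d)^{m/2}$.

Let $N\ge d^3$ and $z^2=N|\mu(w)|^2$. The conditional mean of $\hat V$ is $A_1-\hat\lambda A_2$, where $A_1,A_2$ are sums of independent subexponential vectors with means $\mu(w)$ and $0$. Apply Bernstein's inequality in the direction $\mu(w)$: this conditional mean has norm at least $N|\mu|/2$, except with probability $4e^{-cz^2}$. The radius in (3) is at most $C\sqrt{Nd}$ by (E3). Thus (4) may be multiplied by $e^{Cd-cz^2}$.

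Take $u,\alpha$ from Lemma 1, so that $z\ge c\sqrt d(|w-u|+\alpha)/r$. Since $X_I^Tw=0$, we have $\sum_I|\langle x_n,u\rangle|/r\le Cz\|X_I\|$. For small $c_1>0$ it follows that

$$\|X_I\|^{k-1}e^{-cz^2}\le(C\sqrt k)^{k-1}\exp\Big(c_1\|X_I\|^2-c_2\frac{d\alpha^2}{r^2}-c_2\sum_I\frac{|\langle x_n,u\rangle|}r\Big).$$

We average the right side for each fixed $u$. Given $D_n$, split $x_n$ into its component along $D_nu$ and an independent remainder. The remainders contribute at most $C^k$. Each component contributes at most $C(r+\alpha)$, because $\mathbb E|Du|^{-1}\le C$ and $\mathbb P(Du=0,\,x\neq0)\le\alpha$. Also $e^{-c_2d\alpha^2/r^2}(r+\alpha)^{k-1}\le C^dr^{k-1}$. There are at most $4^d$ pairs $(T,u)$, so

$$\mathbb E[M;\mathcal E]\le C^d\max_k\binom N{k-1}\big(r\sqrt{k/N}\big)^{k-1}\le C^dd^m .$$

Markov's inequality completes the proof. ∎

### 2.3. Points that trap a local minimum

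Let $\Omega$ be the set of unit vectors with $d^{-2}\le|w_i|\le L/\sqrt d$ for all $i$ and $\|w\|_4^4\le4/d$. Its uniform measure tends to $1$. From now on, $w,w'\in\Omega$. By Hoeffding's inequality, all negative moments of $|Dw|$ are bounded. Taylor's formula and (1) give

$$f(w)=\sqrt{2/\pi}+O(1/d),\qquad\|\mu(w)\|_\infty\le CL^3d^{-3/2}.\tag{5}$$

Let $\psi(t)=\operatorname{sign}t-\lambda t$, where $\lambda=0$ (raw) or $\lambda=f(d^{-1/2}(1,\dots,1))$ (whitened). Put

$$A_w(x)=\psi(t)\Pi_wx,\qquad V_w=\sum_nA_w(x_n).$$

Then $\mathbb EA_w=\mu(w)$. The *slab* of $w$ is the event $0<|t|\le\varepsilon$. Its probability is of order $\varepsilon$.

We look for points where $V_w$ is small and the slab is unusually crowded. For a constant $B\ge1$, let $\beta_w(x)$ be $1+B\mathbf 1_{\rm slab}$ divided by its mean. Let $\sigma^2$ be the mean of $\psi^2$ under the standard Gaussian law reweighted in the same way, and $s=d+N\sigma^2$. Define

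$$b_w(x)=\beta_w(x)\exp\frac{\psi(t)^2\operatorname{tr}D}{2ps},\qquad F_w=e^{-|V_w|^2/2d}\prod_nb_w(x_n),\qquad R(w,w')=\frac{\mathbb EF_wF_{w'}}{\mathbb EF_w\,\mathbb EF_{w'}}.$$

The exponential in $b_w$ will cancel a trace in Lemma 4. Note that $F_{-w}=F_w$.

**Lemma 2.** *Let $\nu$ be a probability measure on $\Omega$ whose density with respect to the uniform law is at most $\|\nu\|_\infty$. Suppose that on its support $\mathbb EF_w\ge c_0^d\varepsilon^{m/2}$ and, in the whitened setting, $|f(w)-\lambda|\le\sqrt\varepsilon/c_0$, with $c_0$ independent of $B$. For a large enough constant $B$,*

$$\mathbb P\big(M\ge c^d\varepsilon^{-m/2}/\|\nu\|_\infty\big)\ge\Big(\iint R\,d\nu\,d\nu\Big)^{-1}-o(1).$$

*The minima counted lie within $C\varepsilon$ of the support of $\nu$.*

*Proof.* Until $B$ is chosen, constants do not depend on it. Call $w$ *good* if:

- $|V_w|\le C_1d$;
- its slab contains at most $CBd$ samples;
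- for every unit $v\perp w$, at least $cBd$ of these satisfy $-\operatorname{sign}(t_n)\langle x_n,v\rangle\ge c$.

On $\mathcal E$ we have $F_w\le C^de^{-|V_w|^2/2d}\prod\beta_w(x_n)$. Give the samples the density $\beta_w$. The slab count is then binomial with mean of order $Bd$. By (2), a slab sample satisfies the last inequality with probability at least $c$. By the Chernoff and VC inequalities, the last two conditions fail with probability at most $e^{-cBd}$.

Condition on all $D_n,t_n$ and on the slab samples. If (E2) holds at $w$ and the slab count is at most $cN/2$, then $V_w$ is Gaussian with covariance at least $c'N$. The conditional mean of $e^{-|V_w|^2/4d}$ is then at most $(C\varepsilon)^{m/2}$. A larger slab count has probability at most $(CB\varepsilon)^{cN/2}$. Hence

$$\mathbb E[F_w;\mathcal E,\ w\text{ not good}]\le C^d\varepsilon^{m/2}\big(e^{-C_1^2d/4}+e^{-cBd}\big)\le e^{-d}\,\mathbb EF_w\tag{6}$$

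for large $C_1$ and $B$.

Let $w$ be good, and let $v\perp w$ have length $2\varepsilon/c$. The slab samples that change sign give

$$\|X^T(w+v)\|_1\ge\|X^Tw\|_1+\sum_n\operatorname{sign}(t_n)\langle x_n,v\rangle+2cBd\varepsilon.$$

By (E1), $|\hat\lambda-\lambda|\,|\Pi_wXX^Tw|\le Cd$. Expanding the denominator of $J$ shows that $J(w+v)>J(w)$ whenever

$$2cBd\varepsilon>(C_1+C)d|v|+CN|v|^2.$$

This holds for large $B$, which we now fix. On $\mathcal E$, every good point is therefore within $C\varepsilon$ of a local minimum.

Put $Z=\int F_w/\mathbb EF_w\,d\nu$. By the Paley–Zygmund inequality, $Z\ge2/d$ with probability at least $1/\mathbb EZ^2-o(1)$. By (6), the points that are not good contribute at most $1/d$ with probability $1-o(1)$. On $\mathcal E$, the good points have $F_w\le C^d$ and uniform measure at most $M(C\varepsilon)^m$. The bound follows. ∎

## 3. CORRELATION BETWEEN TWO POINTS

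### 3.1. Arbitrary angles

Write $w'=w\cos\theta+e\sin\theta$ with $e\perp w$. By evenness we may take $0<\theta\le\pi/2$. Let $O$ be the rotation of their plane that takes $w'$ to $w$. Put $\Delta=OA_{w'}-A_w$ and $A=(A_w,\Delta)$.

Let $\tilde{\mathbb E}$ refer to samples with density proportional to $b_wb_{w'}$. Let $\tilde\mu$ and $\Sigma$ be the mean and covariance of $A$ under this law. We have

$$|b_w-1|\le C\mathbf 1_{\rm slab}+C\varepsilon(1+t^2)e^{C\varepsilon t^2}.$$

So reweighting changes means and covariances by $O(\varepsilon)$, and $1\le(\mathbb Eb_w)^N\le C^d$. Bounding the probability of both slabs given $D$, we also get

$$\mathcal N:=\Big(\frac{\mathbb Eb_wb_{w'}}{\mathbb Eb_w\mathbb Eb_{w'}}\Big)^N\le\exp\Big(Cd\varepsilon+Cd\,\mathbb E\frac{\min(1,\varepsilon/|Dw\wedge Dw'|)}{|Dw|}\Big).\tag{7}$$

For $\omega=(\omega_1,\omega_2)\in(w^\perp)^2$, put $\|\omega\|_\theta^2=|\omega_1|^2+\theta|\omega_2|^2$.

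**Lemma 3.** *Let $\mathcal I=\tilde{\mathbb E}e^{-(|V_w|^2+|V_{w'}|^2)/2d}$, $z^2=N\tilde\mu^T\Sigma^{-1}\tilde\mu$ and $\Lambda=(d+z^2)/(N\theta)$.*

*(i) We have $\omega^T\Sigma\omega\asymp\|\omega\|_\theta^2$ and $\mathcal I\le C^d\varepsilon^m\theta^{-m/2}$.*

*(ii) If $\Lambda\to0$, then*

$$\mathcal I\le\det(N\Sigma/d)^{-1/2}\exp\big(-z^2/2+C(d+z^2)\sqrt\Lambda+o(1)\big),$$

*with asymptotic equality if $(d+z^2)\sqrt\Lambda\to0$.*

*The covariance bound and (ii) also hold for one point, with $A=A_w$, weight $b_w$ and $\theta=1$.*

*Proof.* Given $D$, the signs of $t,t'$ differ on a Gaussian wedge of angle at most $C\theta/|Dw|$. Apart from this sign change, each projection of $\Delta$ is $\theta$ times a subexponential variable. Hence, for $|\omega|\le c$ and $j\le3$,

$$\tilde{\mathbb E}|\langle\omega_2,\Delta\rangle|^je^{|\langle\omega,A\rangle|}\le C\theta|\omega_2|^j\qquad(j\ge1).$$

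This gives the upper bound on $\Sigma$. For complex $|\zeta|\le c$ it also gives

$$\log\tilde{\mathbb E}e^{\langle\zeta,A\rangle}=\langle\zeta,\tilde\mu\rangle+\tfrac12\zeta^T\Sigma\zeta+O(\|\zeta\|_\theta^3/\sqrt\theta).\tag{8}$$

Let $\chi$ be the characteristic function of $A$ after any further tilt $e^{\langle\omega_0,A\rangle}$ with $|\omega_0|\le c$. We claim that

$$|\chi(\omega)|\le1-c\min(|\omega_1|^2,1)-c\theta\min(|\omega_2|^2,1).\tag{9}$$

We use the following fact. If $P$ is a real polynomial of degree at most two in at most four variables, its average $\int e^{iP}$ over a unit cube in a fixed ball has modulus at most $1-c\min(|\nabla P(0)|^2,1)$. This follows from Taylor's formula for small nonconstant coefficients, van der Corput's lemma [13] for large ones, and compactness in between.

Write $\langle\omega,A\rangle=\psi(t)\langle l,x\rangle+\psi(t')\langle l',x\rangle$, with $l=\omega_1-\omega_2$ and $l'=O^T\omega_2$. Given $D$, this is piecewise quadratic in four orthonormal coordinates $g_1,\dots,g_4$ of $g$. Their tilted density is bounded below on bounded sets.

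On $\{t,t'>0\}$ the linear part is $\langle l+l',x\rangle$, and $|l+l'|\ge|\omega_1|/\sqrt2$. With probability at least $c$, we have $|D(l+l')|\ge c|\omega_1|$ and this region contains a cube as above. This gives the first term of (9). It also gives the second, unless $|\omega_1|\le|\omega_2|/2$.

In that case $v=\Pi_w(l-l')$ has length at least $|\omega_2|/2$. By Harris's inequality, (2) holds for both $e$ and $v/|v|$ with probability at least $p^4/4$. Take $g_1$ along $Dw$. Then $\{t>0>t'\}$ contains the product of $\{0<g_1<c\theta\}$ with a unit cube. For each such $g_1$, the polynomial in $g_2,g_3,g_4$ has gradient at least $c|\omega_2|$ at the origin. This proves (9), and letting $\omega\to0$ gives the lower bound on $\Sigma$.

Now $\mathcal I$ is the average of $\chi^N$, with $\omega_0=0$, over $(l,l')\sim N(0,I/d)$. Integrating (9) proves (i).

For (ii), shift the contour to $\zeta=\omega_0+i\omega$ with $\omega_0=-\Sigma^{-1}\tilde\mu$. On $N\|\omega\|_\theta^2\le C_2d$, (8) shows that the integrand is

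$$(d/2\pi)^m\exp\big(-z^2/2-N\omega^T\Sigma\omega/2+O((d+z^2)\sqrt\Lambda)\big).$$

By (9), the remaining frequencies contribute at most $C^de^{-cC_2d}$ times the claimed bound. Take $C_2$ large. The proof for one point is the same. ∎

Whenever $\mathbb EF_w,\mathbb EF_{w'}\ge c^d\varepsilon^{m/2}$, part (i) and (7) give

$$R(w,w')\le C^d\theta^{-m/2}.\tag{10}$$

### 3.2. Nearly orthogonal points

Below $d^3$ samples, the error in Lemma 3 is too large for typical pairs. Put $q=\langle w,w'\rangle$, let $\kappa=2/\pi$ (raw) or $\kappa=0$ (whitened), and set

$$\Theta=N\langle\mu(w),w'\rangle^2+N\langle\mu(w'),w\rangle^2+N^2\langle\mu(w),\mu(w')\rangle^2/d.$$

**Lemma 4.** *Let $N\le d^{3-\delta}$. Then $\mathbb EF_w\ge e^{d/2-o(d)}(\varepsilon/\sigma^2)^{m/2}$. For each $\eta>0$ there is $q_0>0$ such that, for $|q|\le q_0$,*

$$R(w,w')\le\frac{1+o(1)}{\sqrt{1-\kappa^2}}\exp\big((\kappa^2/2+\eta)dq^2+C_\eta\Theta\big).$$

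*Proof.* We treat together $j=1$, with $W=(w)$ and $q=\Theta=0$, and $j=2$, with $W=(w,w')$. Let $\Pi$ project onto the orthogonal complement $H$ of the columns of $W$, and let $P$ project onto the range of $DW$. Put $\boldsymbol\psi=\psi(W^Tx)\in\mathbb R^j$. Let $\hat{\mathbb E}$ refer to samples reweighted by the $j$ factors $\beta$.

*Averages over $D$.* Given $D$, the vector $W^Tx$ has covariance $G_D=W^TDW/p$. This matrix has mean $W^TW$ and subgaussian fluctuations of size $d^{-1/2}$. Conditioning on $\xi_i=1$ moves it by $O(L^2/d)$. For unit $v\in H$, the vector $W^TDv$ is centered and subgaussian of size $L/\sqrt d$. The event $\|G_D-I\|>1/2$ has probability at most $e^{-cd}$, which does not affect the following averages since $N\le d^3$.

Gaussian expectations are smooth functions of the covariance near $I$. Their derivatives gain a factor $\varepsilon$ for each slab to which the integrand is confined. Taylor's formula therefore gives

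$$\begin{aligned}(\mathbb E\beta_w\beta_{w'})^N&\le e^{C\varepsilon(1+dq^2)}, &\big\||Pv|\big\|_{L^k}&\le C_kL/\sqrt d,\\ \hat{\mathbb E}[\psi(t)\Pi x]&=\Pi\mu(w)+O(\varepsilon L/d), &\hat{\mathbb E}[\boldsymbol\psi\boldsymbol\psi^T\xi_i]/p&=\sigma^2(I+\Psi)+O(L^2/d).\end{aligned}\tag{11}$$

Here $\Psi$ does not depend on $i$. Its diagonal is $O(q^2)$ and its off-diagonal entry is $(\kappa+o(1)+O(q))q$. For the first estimate, the probability of both slabs is even in $(G_D)_{12}$ and factorizes at $G_D=I$. For the third, the correction is $\Pi\,\mathbb E[DW\varphi(G_D)]$ with $\varphi$ Lipschitz of constant $O(\varepsilon)$, and we apply Cauchy–Schwarz.

*Gaussian integration.* Given all $D_n$ and $P_nx_n$, the components in $H$ of the $j$ vectors $V$ are jointly Gaussian. They have mean $\sqrt s\,y$ and covariance $N\sigma^2I+s\Xi$, where

$$y=\frac1{\sqrt s}\sum_n\boldsymbol\psi_n\otimes\Pi P_nx_n,\qquad \Xi=\frac1s\Big(\frac1p\sum_n\boldsymbol\psi_n\boldsymbol\psi_n^T\otimes(D_n-P_n)-N\sigma^2I\Big).$$

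The mean of the product of the $j$ factors $F$ is thus

$$\big(\mathbb E\textstyle\prod\beta\big)^N(d/s)^{j(d-j)/2}\,\hat{\mathbb E}[KU],\tag{12}$$

where

$$\log U=\sum_n\frac{|\boldsymbol\psi_n|^2\operatorname{rank}P_n}{2ps}+\frac{N\sigma^2j(d-j)}{2s}+\frac12\operatorname{tr}\big(\Xi-\log(I+\Xi)\big)-\frac12y^T(I+\Xi)^{-1}y.\tag{13}$$

For $j=1$, $K=1$. For $j=2$, $K=e^{-|V_*|^2/2d}$, where $V_*\in\mathbb R^2$ lists the components of $V_w,V_{w'}$ in the plane of $W$. Its summands have variances $\sigma^2$ and correlation $\pm\kappa$, up to $o(1)+O(q)$. Average their characteristic function over frequencies of law $N(0,I_2/d)$, which exceed a constant only with probability $e^{-cd}$. This gives

$$\hat{\mathbb E}K\le(1+o(1)+O(q))\,(d/s)(1-\kappa^2)^{-1/2}.\tag{14}$$

By (11), $\hat{\mathbb E}\Xi=(N\sigma^2/s)\Psi\otimes I+O(L^2/d)$ in operator norm. Take $\eta$ small, and then $q_0$ small. By a net argument, $\|\Xi\|>\eta$ has probability at most $e^{-c_\eta N}$. By Cauchy–Schwarz this event contributes at most $C^de^{-c_\eta N/2}=o(c^d\varepsilon^m)$ to (12). We discard it.

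Call a deterministic error *admissible* if it is at most $o(1)+C\eta dq^2+C_\eta\Theta$. Call a random error $Z$, set to zero on the discarded event, *negligible* if $\|e^{|Z|}-1\|_{L^k}\le C_k\varepsilon^c$ for every $k$, with $c$ independent of $k$. Sums of negligible errors are negligible. Since $\varepsilon\ge d^{-2}$, so are subexponential variables of scale $\varepsilon^c$ or $d^{-c}$.

*The first three terms of (13).* Up to such errors, the first two terms sum to

$$j^2(1/p-1)/2+jN\sigma^2d/(2s).$$

Put $\tilde\Xi=\Xi-\hat{\mathbb E}\Xi$. On the retained event, Bernstein's inequality in Hilbert space gives $\|\tilde\Xi\|_F$ the tail $2e^{-ca^2/\varepsilon}$ at level $a$. So $\|\tilde\Xi\|_F$ and its square are negligible. The third term is at most $(1/4+\eta)\|\Xi\|_F^2$, hence at most $\kappa^2dq^2/2$ up to admissible and negligible errors.

*The quadratic form.* Write $y=\bar y+\tilde y$ with $\bar y=\hat{\mathbb E}y$. By (5) and (11), $|\bar y|^2\le CNL^6/d^2\le CL^6d^{1-\delta}$. With $\tau=d^{-\delta/2}$, the inequality $(I+\Xi)^{-1}\succeq I-\Xi$ gives

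$$y^T(I+\Xi)^{-1}y\ge|\bar y|^2-\bar y^T\Xi\bar y-|\Xi\bar y|^2/\tau+2\langle\bar y,\tilde y\rangle+(1-\tau-\|\Xi\|)|\tilde y|^2.$$

We estimate these terms in turn.

- By (11), $|\bar y|^2=(N^2/s)\sum|\mu|^2$ up to an admissible error, the sum being over the $j$ points.
- The contributions of $\hat{\mathbb E}\Xi$ to the next two terms are admissible. The only one that need not be $o(1+dq^2)$ is $C|q\langle\bar y_1,\bar y_2\rangle|\le\eta dq^2+C_\eta\langle\bar y_1,\bar y_2\rangle^2/d$.
- By Bernstein's inequality, $\bar y^T\tilde\Xi\bar y$, $|\tilde\Xi\bar y|^2/\tau$ and $\langle\bar y,\tilde y\rangle$ are negligible. Their scales are $|\bar y|^2/\sqrt N$, $|\bar y|^2/(N\tau)$ and $|\bar y|L/\sqrt d$.
- Expand $|\tilde y|^2$ as a double sum over samples. Burkholder's inequality and the bound on $Pv$ show that $|\tilde y|^2-\hat{\mathbb E}|\tilde y|^2$ has $L^k$ norm $O(L/\sqrt d)$. Its negative part is bounded, hence negligible.

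Since $|\Pi Px|^2=|Px|^2-|(I-\Pi)x|^2$, we also have

$$\hat{\mathbb E}|\tilde y|^2=(1/p-1)\,j(m_2+j-1)+o(1)+O(q),\qquad m_2=\mathbb E[g_1^2\psi(g_1)^2]/\sigma^2.$$

*Conclusion.* The terms in $j^2$ cancel. Up to admissible and negligible errors,

$$\log U\le j\gamma_d-\frac{N^2}{2s}\sum|\mu|^2+\frac{\kappa^2dq^2}2,\qquad \gamma_d=\frac{N\sigma^2d}{2s}-\frac{(1/p-1)(m_2-1)}2.$$

For $j=1$, the bound $(I+\Xi)^{-1}\preceq I-\Xi+2\Xi^2$ and the same estimates give equality up to $o(1)$ in probability. Hence

$$\mathbb EF_w\ge(1-o(1))(d/s)^{m/2}e^{\gamma_d-N^2|\mu(w)|^2/2s},$$

which proves the first claim. For $j=2$, Hölder's inequality shows that a negligible error adds at most $C_k\varepsilon^{1-1/k+c}=o(\varepsilon)$ to (14), for $k$ large. Divide (12) by the two first moments and rename $\eta$. ∎

## 4. LOWER BOUNDS

### 4.1. Fewer than $d^3$ samples

*Proof of Theorem 1(b).* Let $\nu$ be uniform on $\Omega$. Lemma 4 and (5) verify the hypotheses of Lemma 2. The angle between two points has density at most $C\sqrt d\sin^{d-2}\theta$. By (10), the angles $\theta\le\theta_0$ contribute $o(1)$ to $\iint R$, for a small constant $\theta_0$.

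Let $\theta\ge\theta_0$ and $|q|\ge q_0$. Let $\rho(q)$ be the limiting correlation between the values of $\psi$ at two standard Gaussians of correlation $q$. Since $\psi$ is odd and nonlinear, its Hermite expansion gives $|\rho(q)|<|q|$.

On $H\times H$, the covariance of $(A_w,A_{w'})$ dominates $\mathbb E[\boldsymbol\psi\boldsymbol\psi^T\otimes(D-P)]/p-o(1)$. The part with $D$ has blocks $\sigma^2\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)+o(1)$, and the part with $P$ has bounded trace. All eigenvalues are at least $c$, so $\det\Sigma\ge e^{-o(d)}(\sigma^4(1-\rho^2))^m$. Also $z^2=o(d)$ by (5), and $(\mathbb Eb_wb_{w'})^N\le e^{d+o(d)}$ by (7). Lemmas 3 and 4 give $R\le e^{o(d)}(1-\rho^2)^{-d/2}$. Since $|\rho|<|q|$, these pairs contribute $o(1)$.

Finally let $|q|\le q_0$. Changing signs of coordinates of $w'$ preserves $\nu$ and changes those of $\mu(w')$ in the same way. By Hoeffding's inequality and (5), each term of $\Theta$ is the square of a subgaussian variable of size $o(1)$. Thus $\iint e^{C\Theta}\to1$ for every $C$. Also $\limsup\iint e^{adq^2}\le(1-2a)^{-1/2}$ for $a<1/2$. Lemma 4 and Hölder's inequality, with $\eta\to0$, give

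$$\iint R\,d\nu\,d\nu\le(1-\kappa^2)^{-1}+o(1).$$

Apply Lemma 2. ∎

### 4.2. More than $d^3$ samples

Let $N\ge d^{3+\delta}$, so that $rL\to0$. For $u\in\{\pm d^{-1/2}\}^d$, put

$$\Omega_u=\{w:\ |w-u|\le C_0r,\ \|w-u\|_\infty\le rL/\sqrt d\}\subset\Omega.$$

The Hessian of $f$ on the sphere is the restriction to $w^\perp$ of

$$c_p\big(\operatorname{diag}(a_i-\bar a)-(w_iw_jm_{ij})_{i,j}\big),\qquad m_{ij}=\mathbb E[\xi_i\xi_j|Dw|^{-3}].$$

Along geodesics between points of $\Omega_u$, exchanging two coordinates changes $|Dw|^2$ by $O(rL/d)$. Hence $a_i-\bar a=O(rL/d)$, and $m_{ij}-m_{12}=O(rL/d)$ for $i\ne j$. The Hessian there is $-h(I+O(rL))$, with $h=c_p\mathbb E[\xi_1(1-\xi_2)|Du|^{-3}]/d\asymp1/d$. So, for $w,w'\in\Omega_u$,

$$O\mu(w')-\mu(w)=-h\theta\,(e+O(rL)).\tag{15}$$

By symmetry, $\mu(u)=0$ and $A_u$ has covariance $\sigma_d^2I$ on $u^\perp$, with $\sigma_d\asymp1$. Draw $y\sim N(0,\sigma_d^2I/(Nh^2))$ on $u^\perp$. Let $\nu_u$ be the law of $w=\exp_u(y)$ conditioned on $\Omega_u$. For large $C_0$ this event has probability $1-o(1)$, and $\|\nu_u\|_\infty\le C^dr^{-m}$.

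For a function $\varphi$, write $\bar\varphi(G)$ for its mean under $N(0,G)$. Gaussian integration by parts gives

$$\mathbb E[\varphi(W^Tx)xx^T\mid D]=\bar\varphi(G_D)D/p+2DW\nabla\bar\varphi(G_D)W^TD/p^2.\tag{16}$$

So the covariance of $A_w$ is within $O(r+e^{-cd})$ of that of $A_u$. Lemma 3 and (15) now give

$$\mathbb EF_w=(\mathbb Eb_w)^N(\varepsilon/\sigma_d^2)^{m/2}\exp\big(-Nh^2|y|^2/(2\sigma_d^2)+O(drL)+o(1)\big).\tag{17}$$

Together with $|f(w)-f(u)|\le Chr^2$, this verifies the hypotheses of Lemma 2. Put $\bar R(u,u')=\iint R\,d\nu_u\,d\nu_{u'}$.

**Lemma 5.** *If $p\ge1/10$, then $\bar R(u,u)\le1.85^d$ for large $d$.*

*Proof.* By (10), the angles $\theta\le d^{5/2}/N=r^2/\sqrt d$ contribute at most $C^dd^{-m/4}$. For larger angles, $\varepsilon=o(h\theta)$, so $\tilde{\mathbb E}\Delta=-h\theta(e+o(1))$ by (15). Thus $z^2\le C(d+N\theta/d^2)$ and $\Lambda\to0$. The correlation between $A_w$ and $\Delta$ is $O(\sqrt\theta)=o(1)$.

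The signs of $t,t'$ differ when $t$ lies between $0$ and $-\langle x,e\rangle\tan\theta$. Uniformly over unit $v\perp w$, we have $|Dw|^2\to p$ and $\langle Dw,Dv\rangle\to0$ in probability. Integrating over $t$ given $D$, with domination by $C\theta/|Dw|$, yields

$$\operatorname{Cov}\Delta=\frac{4\theta}{\sqrt{2\pi}}\big(\mathbb E[|\langle x,e\rangle|xx^T]+o(1)\big)\quad\text{on }w^\perp.$$

Put $a=4\,\mathbb E|\langle x,e\rangle|/\sqrt{2\pi}$ and $\ell=\mathbb E|\langle x,e\rangle|^3/\mathbb E|\langle x,e\rangle|$. Conditioning on $\xi_i=1$ changes $\mathbb E|\langle x,e\rangle|$ by $O(|e_i|)$. As in Section 4.1, it follows that $\det\operatorname{Cov}\Delta\ge e^{-o(d)}(a\theta)^m$. The variance in the direction $e$ is $(1+o(1))a\ell\theta$. Lemma 3 and (17) therefore give

$$R\,\nu_u(dw')\le e^{o(d)}\mathcal N\,\frac{(Nh)^m}{(2\pi Na\theta)^{m/2}}\exp\Big(-(1-o(1))\frac{Nh^2\theta}{2a\ell}\Big)\frac{2\pi^{m/2}}{\Gamma(m/2)}\theta^{m-1}d\theta\,de,$$

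where $de$ is the uniform law on the unit sphere of $w^\perp$. The integral in $\theta$ is a Gamma integral. Apart from the factor $\mathcal N$, it equals $e^{o(d)}\ell^{m/2}$.

Let $\gamma$ be the sum of the $L$ largest values of $e_i^2$, and put $Z=|De|/\sqrt p$. Since $\mathbb EZ^2=1$, Hölder's inequality gives

$$\ell=2\,\mathbb EZ^3/\mathbb EZ\le2\,\mathbb EZ^4=2\big(1+(1/p-1)\|e\|_4^4\big)\le2(1+9\gamma^2)+o(1).$$

For fixed $\gamma_0<1$, a union bound over sets of $L$ coordinates shows that $\{\gamma\ge\gamma_0\}$ has measure at most $e^{o(d)}(1-\gamma_0)^{d/2}$. Since $\mathcal N\le C^d$, this set contributes $o(1)$ when $\gamma_0$ is close to $1$. For $\gamma\le\gamma_0$, we have $|Dw\wedge De|\ge c$ with probability $1-o(1)$, so $\mathcal N\le e^{o(d)}$ by (7). Finally,

$$\max_{0\le\gamma\le1}2(1+9\gamma^2)(1-\gamma)<3.4<1.85^2.\qquad∎$$

**Lemma 6.** *Fix $\delta_0>0$, and let $u,u'$ be independent and uniform in $\{\pm d^{-1/2}\}^d$. In the ranges of $N$ of Theorem 1(c),*

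$$\mathbb E\big[\bar R(u,u');\ |\langle u,u'\rangle|\le1-\delta_0\big]\le1+o(1).$$

*Proof.* For these pairs, $\mathcal N\le1+o(1)$ by (7), and the errors in Lemma 3 are $O(r)$. Removing the reweighting from means and covariances also costs a factor $1+o(1)$. So $R\le(1+o(1))\mathcal K$, where $\mathcal K$ is defined as follows. Take the centered Gaussian density with the covariance of $(A_w,A_{w'})$, divide it by the product of its two marginals, and evaluate at $\sqrt N(\mu(w),\mu(w'))$.

By (15) and (16), we may replace the covariance by that at $(u,u')$, and the argument by $-\sqrt Nh(y,y')$, at the cost of a factor $e^{O(drL)+o(1)}$. The resulting ratio has mean exactly $1$ under the Gaussian laws of $y,y'$. Therefore

$$\bar R(u,u')\le e^{O(drL)+o(1)}.\tag{18}$$

This proves the lemma when $N\ge d^{5+\delta}$.

Consider now the whitened setting. The pairs with $|\langle u,u'\rangle|>q_0$ have probability at most $2e^{-q_0^2d/2}$, so they contribute $o(1)$ by (18). For the others, let $\Gamma$ be the cross-covariance of $A_w,A_{w'}$. Put $v=\sqrt N(\operatorname{Cov}A_w)^{-1}\mu(w)$, so that $v\perp w$ and $|v|\le C\sqrt d$. For small $\|\Gamma\|$, expanding the inverse and the determinant gives

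$$\log\mathcal K\le v^T\Gamma v'+Cd\|\Gamma\|^2.$$

Apply (16) to $\varphi=\psi(t)\psi(t')$. The function $\bar\varphi$ is smooth and odd in $G_{12}$, with linear coefficient

$$\big(\sqrt{2/(\pi G_{11})}-\lambda\big)\big(\sqrt{2/(\pi G_{22})}-\lambda\big).$$

By (5), $\bar\varphi$ is of order three in $\|G-I\|+1/d$, and $\nabla\bar\varphi$ is of order two. Moreover, $W^TDv$ has $L^2$ norm at most $C(1+|\langle v,w'\rangle|)$. With $\bar q=|q|+d^{-1/2}$, we obtain $\|\Gamma\|\le C\bar q^2$ and

$$\log\mathcal K\le C\bar q\,\big(d\bar q^2+\langle v,w'\rangle^2\big)+o(1).$$

The coordinates of $w'$ have independent uniform signs and moduli at most $2/\sqrt d$. Given $w$, both $\sqrt d\,q$ and $\langle v,w'\rangle$ are thus subgaussian of bounded size. The right side tends to $0$ in probability, and its exponential is bounded in $L^2$ for small $q_0$. ∎

*Proof of Theorem 1(c).* Choose $\delta_0$ so that $\mathbb P(|\langle u,u'\rangle|>1-\delta_0)\le1.95^{-d}$. Draw $\lceil1.9^d\rceil$ independent points $u$, and delete those that belong to such a pair. The expected fraction deleted is exponentially small. By Lemma 6 and Markov's inequality, some outcome is a set $\mathcal U$ of size $(1-o(1))1.9^d$ on which $\bar R$ has average at most $1+o(1)$ over distinct pairs.

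Let $\nu$ be the average of the $\nu_u$ over $\mathcal U$. By Lemma 5,

$$\iint R\,d\nu\,d\nu\le1+o(1)+1.85^d/|\mathcal U|=1+o(1).$$

Lemma 2 gives $M\ge c^dr^m\varepsilon^{-m/2}=c^dd^m$ with probability $1-o(1)$. These minima lie within $C\varepsilon$ of the sets $\Omega_u$, so they have full support. ∎

### 4.3. Every sample size above $d^2$

*Proof of Theorem 1(d).* Choose $c$ so that $(1-p)^k\ge N^{-1/8}$, and fix a set $T$ of $k$ coordinates. The restriction of $J$ to $\mathbb R^T$ is the same problem in dimension $k$, with $k\to\infty$ and $N\ge k^6$. By part (c), it has at least $(ck)^k$ local minima of support $T$, with probability $1-o(1)$.

For unit $w\in\mathbb R^T$ and $v$ supported outside $T$,

$$\|X^T(w+v)\|_1\ge\|X^Tw\|_1+\sum_n\operatorname{sign}(t_n)\langle x_n,v\rangle+\sum_{n:\,x_{n,T}=0}|\langle x_n,v\rangle|.$$

With probability $1-o(1)$, the following bounds hold uniformly.

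- The last sum has at least $N^{7/8}/2\gg d$ terms. By (E1) applied to them, it is at least $cN^{7/8}|v|$.
- There are at most $(CN)^k$ sign patterns, and they are independent of the rows outside $T$. So the first sum has modulus at most $C\sqrt{N(d+k\log N)}\,|v|\le CN^{3/4}|v|$.
- By (E1), the change in the denominator of $J$ costs at most $CN^{3/4}|v|+CN|v|^2$.

Hence $J(w+v)\ge J(w)$ for small $v$, and every local minimum of the restriction is a local minimum of $J$. By Markov's inequality, with probability $1-o(1)$ all this holds for at least half of the sets $T$. Then $M\ge\frac12\binom dk(ck)^k\ge(c'd)^k$. ∎

## 5. CONCLUSION

In the ranges of Theorem 1, the typical number of local minima of the criterion of [1] is $\min(N/d,d^2)^{(d-1)/2}$, up to a factor exponential in $d$. For $p\ge1/10$ and large $d$, no increase in the amount of training data removes the spurious ones, although the mean criterion has none. The count does not imply that descent reaches these minima, and it is consistent with the recovery guarantee of [2].

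The matching lower bound is not proved for $d^{3-\delta}<N<d^{3+\delta}$, a gap that extends to $d^{5+\delta}$ in the raw setting, nor for $p<1/10$ above $d^3$. We also leave open whether the probability $1-4/\pi^2$ can be raised to $1-o(1)$, and the case of overcomplete dictionaries.
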